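# A Sharp Threshold for Semiparametric Efficiency in Regression for Binary Between-subject Attributes on Sparsely Sampled Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional response models regress an outcome defined on a pair of subjects on the covariates of that pair. They are fitted by U-statistics-based generalized estimating equations (UGEE), which are efficient when no two pairs share a subject. We determine when this efficiency survives overlap. The outcome is binary, and about $dn/2$ pairs are drawn at random from $n$ subjects, with $d$ fixed. The success probability is bounded away from 0 and 1 but may depend arbitrarily on latent traits of the two subjects. Under standard regularity conditions on the mean model, efficiency has a phase transition at a community detection threshold: the degree $d_c$ at which unmeasured pairs become predictable beyond their covariates. Below $d_c$, UGEE is efficient and the bound is that for independent pairs. Above $d_c$, UGEE is inefficient. A single estimator, which needs no knowledge of the latent structure, is asymptotically never worse than UGEE and is strictly better above $d_c$, at least along a subsequence of sample sizes. In an example, it reduces the variance of the sample mean by a factor of order at least $d/\log d$. Yet no polynomial of degree $o(n)$ in the outcomes improves on the local minimax risk of the sample mean there, provided it is mean-square consistent, locally uniformly, when the outcomes are independent.

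## 1. Introduction

For independent observations, the efficiency theory of regression is settled. When only the conditional mean is modeled, the estimating equation that weights each residual by the derivative of the mean divided by the variance attains the semiparametric bound [1].

Many outcomes, such as a social tie or a viral genetic linkage, belong to two subjects rather than one. Liu, Lin, Chen, Zhang and Tu [2] study functional response models (FRM) for these between-subject attributes under two designs. Their model class 1 uses non-overlapping pairs, and their model class 2 uses all pairs. They argue that the efficient equation for the first design remains efficient for the second, and they single out binary outcomes as a case of global efficiency.

This raises a basic question: how much overlap can the efficiency theory of independent pairs tolerate? We answer it for binary outcomes in the random designs that connect the two classes, in which each subject belongs to $d$ measured pairs on average. Under the conditions of Section 2, we prove the following.

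1. UGEE is efficient for $d<d_c$ and inefficient for $d>d_c$, where $d_c$ is the threshold for predicting an unmeasured pair (Theorem 4). The threshold is positive exactly when the latent traits have no main effects (Theorem 1).
2. One adaptive estimator is asymptotically at least as precise as UGEE at every law. It is more precise whenever $d>d_c$, at least along a subsequence (Theorem 3).
3. Without latent main effects and below the Kesten–Stigum degree, low-degree polynomial estimators that are mean-square consistent under independence cannot improve on UGEE (Theorem 5). The improvement open to other estimators in that range is unbounded (Example 2).

The parameter is estimable at the usual rate on both sides of the threshold. The transition, and the gap between polynomial and unrestricted estimators, concern the asymptotic variance.

Earlier efficiency results address other sampling schemes. Vermeulen et al. [3] treat probabilistic index models, and Kim et al. [4] treat semi-supervised U-statistics, in both cases with subject-level outcomes observed. Bickel et al. [5] treat block models whose degree grows fast enough to reveal the latent classes. The distribution of an average over sampled pairs is classical [6].

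The closest mathematical work concerns community detection. For block models with finitely many classes, Mossel, Sly and Sohn [7] show that the recovery and detection thresholds agree, and that short cycles determine the likelihood ratio below them; see also [8, 9]. Supplement S3 follows their truncated second moment method, which we extend to arbitrary covariates and latent traits. Recovery below the Kesten–Stigum degree [10] is known to be possible in some models [11], while low-degree polynomials fail there [12, 13]. Our contribution is to show that these thresholds govern the efficiency of a regression estimator.

Section 2 introduces the model, and Section 3 defines the threshold. Sections 4 and 5 give the lower bound and the adaptive estimator. Section 6 combines them and treats polynomial estimators. Sections 7 and 8 contain examples and discussion. Proofs are in the Supplemental Material.

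## 2. Functional Response Models on Sampled Pairs

### 2.1 Between-subject Attributes

Let $Z_i=(X_i,U_i)$, $1\le i\le n$, be i.i.d. with law $\mu$. The Euclidean covariate $X_i$ is observed, and $U_i\in[0,1]$ is latent. Any latent trait in a standard Borel space can be represented as a function of $X_i$ and an independent uniform variable. At the true law we therefore take $U_i$ uniform and independent of $X_i$.

Pairs $e_1,\dots,e_N$ are drawn independently and uniformly from the set $C_2^n$ of all pairs, independently of the subjects, with
$$2N/n\to d\in(0,\infty).$$
For $e=\{i,j\}$ we write $w(e)=w(Z_i,Z_j)$, and similarly for other functions. The average over $C_2^n$ is denoted by $\operatorname{ave}_e$.

Given the subjects and the pairs, the outcomes $f_t$ are independent Bernoulli variables with means $w(e_t)$. In particular, the $O_P(1)$ repeated pairs are measured afresh. We write $\mathcal F_t$ for the $\sigma$-field generated by all the covariates and $(e_1,f_1),\dots,(e_t,f_t)$. The data generate $\mathcal F_N$.

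The function $w$ is unknown. The FRM requires only that
$$E\{w(Z_1,Z_2)\mid X_1,X_2\}=h(X_1,X_2;\beta),\qquad \beta\in\mathbb R^q. \tag{1}$$

### 2.2 UGEE

Let $D=\partial h/\partial\beta$, $V=h(1-h)$, $a=D/V$ and $B=E(DD^\top/V)$. The UGEE estimator $\hat\beta$ solves
$$\sum_{t=1}^N a(e_t;\beta)\{f_t-h(e_t;\beta)\}=0 .$$

We assume the following throughout.

**(C1)** The function $w$ is symmetric, measurable, and bounded away from 0 and 1.

**(C2)** Near the true $\beta$, the symmetric function $h$ is bounded away from 0 and 1 and has bounded derivatives in $\beta$ up to order three. Also, $D\ne0$ almost surely, $B$ is nonsingular, and $\hat\beta$ is a consistent root.

A logistic model with bounded, linearly independent regressors and an intercept satisfies (C2).

The variances that [2] associates with its two model classes are
$$\upsilon_1=B^{-1},\qquad \upsilon_2=B^{-1}\operatorname{Var}\big[2E\{a(w-h)\mid Z_1\}\big]B^{-1}.$$
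In our design, $\sqrt N(\hat\beta-\beta)$ has asymptotic variance $\upsilon_1+(d/2)\upsilon_2$.

### 2.3 Efficiency

Let $\mathcal N_n(M)$ consist of the triples $(\mu',w',\beta')$ that satisfy (1) and for which $\|d\mu'/d\mu-1\|_\infty$, $\|w'-w\|_\infty$ and $|\beta'-\beta|$ are at most $M/\sqrt N$.

**Definition.** The local risk of an estimator sequence $T$ of $c^\top\beta$ is
$$\mathcal R_c(T)=\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\mathcal N_n(M)}E'\big[\min\{M,\,N(T-c^\top\beta')^2\}\big].$$
UGEE is *efficient* at the true law if $\mathcal R_c(c^\top\hat\beta)\le\mathcal R_c(T)$ for every $c$ and every $T$.

## 3. Prediction of Unmeasured Pairs

Let $r=(w-h)/V^{1/2}$ be the standardized latent effect on a pair. The part of it that can be predicted from $t$ measurements has size
$$g_n(t)=E\big[E\{r(Z_1,Z_2)\mid\mathcal F_t\}^2\big].$$
This is nondecreasing in $t$, and $g_n(0)=0$ by (1).

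**Definition.** The *prediction threshold* is
$$d_c=\sup\{d\ge0:\ g_n(\lfloor dn/2\rfloor)\to0\}.$$

**Definition.** The law is *balanced* if
$$r_1(z;x'):=\int_0^1 r(z,(x',u'))\,du'=0\quad\text{almost everywhere}.$$

Balance says that the latent traits act only through interactions. It implies $\upsilon_2=0$. It also implies that the outcomes on any set of pairs without a cycle are independent given the covariates. A typical bounded neighborhood in the design then carries independent outcomes, just as in model class 1.

Consider triples $\zeta=(x,u,u')$, consisting of a covariate and two independent uniform variables, and define
$$k(\zeta_1,\zeta_2)=r\big((x_1,u_1),(x_2,u_2)\big)\,r\big((x_1,u_1'),(x_2,u_2')\big).$$
Let $K$ be the integral operator with kernel $k$, and let $\rho=\|K\|$. Then $\rho>0$ unless $w=h$ almost everywhere. We call $1/\rho$ the *Kesten–Stigum degree*.

**Theorem 1.**

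(i) If the law is not balanced, then $\liminf_n g_n(\lfloor dn/2\rfloor)>0$ for every $d>0$. Hence $d_c=0$.

(ii) If the law is balanced, then $d_c\ge1$, and $\liminf_n g_n(\lfloor dn/2\rfloor)>0$ whenever $d\rho>1$. Hence $1\le d_c\le1/\rho$.

## 4. Semiparametric Efficiency Bound below the Threshold

One parametric submodel suffices. For $s\in\mathbb R^q$, put
$$\beta_s=\beta+s/\sqrt N,\qquad w_s=w+h(\cdot\,;\beta_s)-h(\cdot\,;\beta).$$
Then $(\mu,w_s,\beta_s)$ satisfies (1) exactly and lies in some $\mathcal N_n(M)$. Let $P_s$ be the resulting law of the observed data, and write $P=P_0$.

**Theorem 2.** Suppose $d<d_c$, and let $S_n=N^{-1/2}\sum_t a(e_t)\{f_t-h(e_t)\}$. For every $s$,
$$\log\frac{dP_s}{dP}=s^\top S_n-\tfrac12s^\top Bs+o_P(1),\qquad S_n\to_d \mathrm N(0,B). \tag{2}$$
Consequently, $\mathcal R_c(T)\ge c^\top\upsilon_1c$ for every $T$. The limit law of every regular estimator of $\beta$ is a convolution of $\mathrm N(0,\upsilon_1)$ with another law.

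The likelihood in (2) is an integral over all $n$ latent traits. For $d>1$, a positive fraction of the subjects lie in one connected component, so this likelihood does not factor into small independent pieces.

## 5. Adaptive Semiparametric Estimator for FRM

The best prediction for a pair $e$ before the $t$-th measurement is $m_t(e)=E\{w(e)\mid\mathcal F_{t-1}\}$. It depends on the unknown $w$, so we replace it by a mixture prediction, a standard device in information theory [14].

List as $w_1\equiv1/2,w_2,\dots$ the symmetric step functions that have rational values in $(0,1)$ and are built on a partition of the $(x,u)$-space into finitely many dyadic boxes and their complement. Let $J_n$ be the largest $J\le n$ such that $w_1,\dots,w_J$ depend on $x$ through a common partition with at most $n$ cells. Then $J_n\to\infty$.

Give these $J_n$ functions equal prior weight, with the $U_i$ uniform and independent of the covariates. Let $\hat m_t(e)$ be the resulting predictive probability of success for $e$, given $\mathcal F_{t-1}$.

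We use the predictions to augment the estimating function, in the manner of [15]:
$$\Psi(b)=\frac1N\sum_{t=1}^N\Big[a(e_t;b)\{f_t-\hat m_t(e_t)\}+\operatorname{ave}_e\,a(e;b)\{\hat m_t(e)-h(e;b)\}\Big].$$
With $\hat B=\operatorname{ave}_e\,a(e;\hat\beta)D(e;\hat\beta)^\top$, define
$$\tilde\beta=\hat\beta+\hat B^{-1}\Psi(\hat\beta).$$

**Theorem 3.** Let
$$\Gamma_n=\frac1N\sum_{t=1}^NE\big[a(e_t)a(e_t)^\top\{m_t(e_t)-h(e_t)\}^2\big],\qquad
\Sigma_n=\upsilon_1+\tfrac d2\upsilon_2-B^{-1}\Gamma_nB^{-1}.$$
For every $M$, under every sequence $(\mu_n',w_n',\beta_n')\in\mathcal N_n(M)$,
$$\sqrt N(\hat\beta-\beta_n')\to_d\mathrm N\big(0,\upsilon_1+\tfrac d2\upsilon_2\big),\qquad
\Sigma_n^{-1/2}\sqrt N(\tilde\beta-\beta_n')\to_d\mathrm N(0,I).$$
If $d>d_c$, then $\limsup_n\operatorname{tr}\Gamma_n>0$. If the law is unbalanced or $d\rho>1$, then $\liminf_n\operatorname{tr}\Gamma_n>0$.

Since $\Gamma_n$ is nonnegative definite, $\tilde\beta$ never has a larger asymptotic variance than UGEE. The gain holds uniformly over local alternatives, so it is not superefficiency.

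## 6. The Efficiency of UGEE

### 6.1 All Estimators

**Theorem 4.** UGEE is efficient if $d<d_c$, and it is not efficient if $d>d_c$.

Indeed, if $d<d_c$, the law is balanced by Theorem 1. Thus $\upsilon_2=0$, and UGEE attains the bound in Theorem 2. If $d>d_c$, Theorem 3 gives a vector $c$ for which
$$\mathcal R_c(c^\top\tilde\beta)=\liminf_nc^\top\Sigma_nc<\mathcal R_c(c^\top\hat\beta).$$

In particular, UGEE is efficient at every degree $d$ if and only if $w=h$ almost everywhere, that is, if the latent traits have no effect.

### 6.2 Polynomial Estimators

The predictor $\hat m_t$ sums over exponentially many latent configurations. One might hope to obtain a gain more cheaply by adding moment conditions built from products of outcomes on paths, triangles or larger subgraphs. Such statistics are polynomials in the outcomes, and low polynomial degree is a standard proxy for tractability in community detection [12, 13].

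Let $\bar P_s$ be the law of the data when $w$ is replaced by $h(\cdot\,;\beta_s)$, with expectation $\bar E_s$. Under $\bar P_s$ the FRM holds, and the outcomes are independent given the covariates and pairs.

**Theorem 5.** Suppose the law is balanced and $d\rho<1$. There is $\delta_0>0$ with the following property. Let $T$ be a polynomial in $f_1,\dots,f_N$ of degree at most $\delta_0n$, whose coefficients are arbitrary measurable functions of the covariates and pairs. Suppose that
$$\sup_{|s|\le M}\bar E_s(T-c^\top\beta)^2\to0\quad\text{for every }M. \tag{3}$$
Then
$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|s|\le M}N\,E_s(T-c^\top\beta_s)^2\ \ge\ c^\top\upsilon_1c .$$

The linearization of UGEE has degree one and attains this bound. Thus, for a balanced law with $d_c<d<1/\rho$, the independent-pairs bound holds for these polynomial estimators but fails for unrestricted ones.

## 7. Examples

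Consider the FRM without covariates, $h=\beta=Ew$. UGEE is then the sample mean, and our estimator is
$$\tilde\beta=\frac1N\sum_t\{f_t-\hat m_t(e_t)+\operatorname{ave}_e\hat m_t(e)\},$$
which is exactly unbiased at every law. For a partition $\Pi$ of $[0,1]$ into $|\Pi|$ cells, let $w_\Pi$ be the average of $w$ over products of cells.

**Theorem 6.** Without covariates, put
$$\upsilon_*=E\{w(1-w)\}+\tfrac d2\upsilon_2,\qquad
\epsilon(d)=\inf_\Pi\Big\{\|w-w_\Pi\|_2^2+\frac{\log|\Pi|}{d}\Big\}.$$
Every estimator of $\beta$ has local risk at least $\upsilon_*$, and $\limsup_n\Sigma_n\le\upsilon_*+\epsilon(d)$.

For fixed $w$, we have $\epsilon(d)\to0$ as $d\to\infty$. In contrast, the variance of UGEE exceeds $\upsilon_*$ by $\operatorname{Var}(w)$ at every degree.

**Example 1. (Two latent classes)** Let $U_i$ encode a fair sign $\sigma_i$, and let $w=(1+\lambda\sigma_i\sigma_j)/2$ with $0<\lambda<1$. This law is balanced, with $\rho=\lambda^2$ and $d_c=\lambda^{-2}$. This is the known detection threshold of the censored block model [16], and Supplement S6 verifies it for our design. The sample mean is therefore efficient for $d\lambda^2<1$ and inefficient for $d\lambda^2>1$, although its own asymptotic variance is $1/4$ throughout.

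**Example 2. (An unbounded gap)** Let $d=2^b$ with $b\ge1$, and let $\lambda^2=1-1/d$. Let $U_i$ encode a uniform element $(\sigma_i,y_i)$ of $\{\pm1\}\times\{0,1\}^b$, and take
$$w=\tfrac12\{1+\lambda\sigma_i\sigma_j(-1)^{y_i\cdot y_j}\}.$$
The signs make the law balanced. Orthogonality of the Hadamard matrix gives $\rho=\lambda^2/d$, so $d\rho<1$. By Theorem 5, no polynomial of degree $o(n)$ satisfying (3) has local minimax scaled mean squared error below $1/4$.

On the other hand, Theorem 6 with $|\Pi|=2d$ gives
$$\limsup_n\Sigma_n\le\frac{1+4\log(2d)}{4d}.$$
This also bounds the limiting scaled mean squared error of $\tilde\beta$, uniformly over $\mathcal N_n(M)$ (Supplement S6). The ratio of the two risks is at least $d/\{1+4\log(2d)\}$, which is unbounded.

## 8. Discussion

For binary outcomes on sparse random pairs, the efficiency theory of independent pairs remains valid until the measured pairs carry information about the unmeasured ones. Pairwise correlation does not locate this point. At a balanced law, outcomes on distinct pairs are uncorrelated given the covariates at every degree, yet UGEE can lose an arbitrarily large factor.

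Several questions remain open. We do not determine the exact bound above $d_c$, and we do not claim that $\tilde\beta$ attains it; Theorem 6 brackets it when there are no covariates. We do not treat $d=d_c$. For balanced laws with $d_c<d\le1/\rho$, the general improvement is proved only along a subsequence, although in Example 2 it holds along the full sequence for large $d$. Theorem 5 concerns polynomials and is not a lower bound on running time. Finally, for continuous outcomes such as Beta-diversity, the distribution of an unmeasured pair may become predictable before its mean does, so two thresholds may be needed.

## Supplemental Material

Put $\varepsilon_t=\{f_t-h(e_t)\}/V(e_t)^{1/2}$ and $\bar P=\bar P_0$. Given the subjects and pairs, $\varepsilon_t$ has mean $r(e_t)$, and the likelihood of $f_t$ relative to $\bar P$ is $1+\varepsilon_tr(e_t)$. Write $E_U$ for integration over independent uniform $U_1,\dots,U_n$. Then
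$$L:=\frac{dP}{d\bar P}=E_U\prod_t\{1+\varepsilon_tr(e_t)\}=\sum_{A\subset\{1,\dots,N\}}r_A\,\varepsilon_A, \tag{4}$$
where $r_A=E_U\prod_{t\in A}r(e_t)$ and $\varepsilon_A=\prod_{t\in A}\varepsilon_t$.

Under $\bar P$, the $\varepsilon_A$ are orthonormal given the covariates and pairs. At a balanced law, $r_A=0$ whenever some subject belongs to exactly one pair indexed by $A$.

We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and use Pinsker's inequality, $\mathrm{kl}(p,p')\ge2(p-p')^2$. Constants $C$ do not depend on $n$.

### S1. Proof of Theorem 1

**The unbalanced case.** With probability tending to $de^{-3d}$, subject 2 is isolated and the component of subject 1 is a single measured pair $\{1,j\}$. Let $\varepsilon$ be the residual of that pair. By (1) and Bayes' formula, on this event the posterior mean of $r(Z_1,Z_2)$ is
$$\varepsilon\int r_1((X_1,u);X_2)\,r_1((X_1,u);X_j)\,du .$$
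For fixed $X_1$, the integral is the Gram kernel of $r_1((X_1,\cdot);\cdot)$. It vanishes almost everywhere only if that function does. Since $\varepsilon^2$ has mean one given the covariates, (i) follows.

From now on in this section, the law is balanced.

**The bound $d_c\ge1$.** For $d<1$, with probability tending to one the component of subject 1 is a tree that does not contain subject 2. Integrating out its leaves in turn shows that the posterior of $U_1$ is uniform and independent of $U_2$. The posterior mean of $r(Z_1,Z_2)$ is then zero.

**A consequence of unpredictability.** Let $R$ be the operator on $L^2(\mu)$ with kernel $r$, and let
$$r_2(z,z')=\int r(z,y)r(y,z')\,\mu(dy).$$

We also allow auxiliary hints. Fix a function $|\phi|\le1$ and $0\le\eta\le1/2$. Given everything else, let $H_i\in\{0,\pm1\}$ be independent, with
$$P(H_i=\pm1\mid Z_i)=\eta\{1\pm\phi(Z_i)\}/2.$$
Let $\mathcal F_t^\eta$ be $\mathcal F_t$ enlarged by all the hints, and define $g_n^\eta$ accordingly.

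**Lemma 1.** If $2t/n\to d_1>0$, then
$$g_n^\eta(t+1)\ge(1-\eta)d_1e^{-d_1}\,E\big[E\{r_2(Z_1,Z_2)\mid\mathcal F_t^\eta\}^2\big]-o(1).$$

*Proof.* Let $I_v$ be the event that subject $v$ is in none of the first $t$ pairs and $H_v=0$. On $I_3$, the posterior of $U_3$ given $\mathcal F^\eta_t$ is uniform and independent of the other traits. If also $e_{t+1}=\{1,3\}$, balance and Bayes' formula give
$$E\{r(Z_3,Z_2)\mid\mathcal F^\eta_{t+1}\}=\varepsilon_{t+1}\,E\Big\{\int r(Z_1,(X_3,u))\,r((X_3,u),Z_2)\,du\ \Big|\ \mathcal F^\eta_t\Big\},$$
and $\varepsilon_{t+1}^2$ has conditional mean one.

On $I_3$, the covariate $X_3$ is independent of the other data in $\mathcal F_t^\eta$ and does not affect the posterior of $(U_1,U_2)$. We square the last display and apply Jensen's inequality to the average over $X_3$.

The only pair containing subject 3 can occupy $t+1$ positions and can have $n-2$ partners other than subject 2. These events are disjoint and contribute equally. Hence
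$$g_n^\eta(t+1)\ge\frac{(t+1)(n-2)}{\binom n2}\,E\big[E\{r_2(Z_1,Z_2)\mid\mathcal F^\eta_t\}^2\,1_{I_3}\big].$$
By symmetry, $1_{I_3}$ may be replaced by $(n-2)^{-1}\sum_{v\ge3}1_{I_v}$. This average converges in probability to $(1-\eta)e^{-d_1}$. ∎

**The bound $d_c\le1/\rho$.** Suppose $d\rho>1$, and fix $d_1<d$ with $d_1\rho>1$. We show that rare hints give a prediction gain that does not depend on $\eta$, and then remove the hints.

*Step 1: choice of $\phi$.* For bounded $\phi$, define $\phi[\,]=\phi$ and
$$\phi[x_1,\dots,x_j](z)=\int r(z,(x_1,u))\,\phi[x_2,\dots,x_j](x_1,u)\,du .$$
Write $(\phi\otimes\psi)(x,u,u')=\phi(x,u)\psi(x,u')$. By induction,
$$E\big\{\phi[X_1,\dots,X_j](x,u)\,\psi[X_1,\dots,X_j](x,u')\big\}=K^j(\phi\otimes\psi)(x,u,u'). \tag{5}$$
Since $k$ is bounded, for $|\phi|,|\psi|\le1$ the right side is at most $C\rho^j$ in absolute value. This holds at every point, including points with $u=u'$.

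Define the path weight
$$\kappa_\phi(x_0,\dots,x_\ell)=\int\phi[x_{j-1},\dots,x_0](x_j,u)\,\phi[x_{j+1},\dots,x_\ell](x_j,u)\,du .$$
It is the same for every $0\le j\le\ell$, because $r$ is symmetric. By (5),
$$E(\kappa_\phi\kappa_\psi)=\langle\phi\otimes\psi,K^\ell(\phi\otimes\psi)\rangle .$$

Let $\chi$ be an eigenfunction of $K$ with eigenvalue $\pm\rho$. It is bounded. Since $K\chi\ne0$, it is not orthogonal to $r((x,u),\cdot)\otimes r((x,u'),\cdot)$ for a set of triples of positive measure. Almost every section $r(z,\cdot)$ lies in the closure of the range of $R$. By continuity, there are $\phi=R\phi_0$ and $\psi=R\psi_0$ with $\langle\chi,\phi\otimes\psi\rangle\ne0$. Both are bounded, and we scale them so that $|\phi|,|\psi|\le1$.

For even $\ell$, the spectral theorem gives $E(\kappa_\phi\kappa_\psi)\ge c_0\rho^\ell$ for some $c_0>0$. Also $E\kappa_\psi^2\le\rho^\ell$. The Cauchy–Schwarz inequality now yields
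$$c_0^2\rho^\ell\le E\kappa_\phi^2\le\rho^\ell. \tag{6}$$

*Step 2: reconstruction on a tree.* We use the second moment argument of Kesten and Stigum [10]. Put subjects, outcomes and hints, with $\eta>0$, on a Poisson($d_1$) branching tree with root $o$. Define
$$W=\sum_{v\text{ at depth }\ell}\kappa_\phi(\text{covariates from }o\text{ to }v)\,H_v\prod_{e\text{ from }o\text{ to }v}\varepsilon_e .$$
Then $E\{\phi(Z_o)W\}=\eta d_1^\ell E\kappa_\phi^2$.

The diagonal terms of $EW^2$ contribute at most $d_1^\ell E\kappa_\phi^2$. The expected number of ordered pairs of paths that share exactly $j<\ell$ edges is $d_1^{2\ell-j}$. For such a pair, number the shared subjects $0,\dots,j$. By balance, integrating out $U_0,\dots,U_{j-1}$ in that order replaces each shared factor $\varepsilon_e^2$ by one. Integrating the two branches by (5), we find that the pair contributes
$$\eta^2E\Big[\int\phi[X_{j-1},\dots,X_0](X_j,u)\;K^{\ell-j}(\phi\otimes\phi)(X_j,u,U_j)\,du\Big]^2\le C\eta^2\rho^{2(\ell-j)}\rho^j .$$
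Since $d_1\rho>1$, summing over $j$ gives
$$EW^2\le(d_1\rho)^\ell+C\eta^2(d_1\rho)^{2\ell},$$
with $C$ independent of $\eta$ and $\ell$. By (6), there is $c_1>0$, independent of $\eta$, such that $[E\{\phi(Z_o)W\}]^2/EW^2\ge c_1$ once the even integer $\ell$ is large enough in terms of $\eta$. So the posterior mean of $\phi(Z_o)$, given the observed tree to depth $\ell$, has second moment at least $c_1$.

Let $t_1=\lfloor d_1n/2\rfloor$. The depth-$\ell$ neighborhood of a subject in the first $t_1$ pairs converges in total variation to this tree. Thus $\hat\phi_i=E\{\phi(Z_i)\mid\mathcal F^\eta_{t_1}\}$ satisfies $E\{\hat\phi_i\phi(Z_i)\}\ge c_1-o(1)$. Because $\phi=R\phi_0$,
$$\Big\{\frac1n\sum_i\hat\phi_i\phi(Z_i)\Big\}^2\le\frac{\|\phi_0\|_2^2}{n^2}\sum_{i,j}\hat\phi_i\hat\phi_j\,r_2(Z_i,Z_j).$$
Taking expectations and using $|\hat\phi_i|\le1$, we get
$$E\big|E\{r_2(Z_1,Z_2)\mid\mathcal F^\eta_{t_1}\}\big|\ge c_1^2/\|\phi_0\|_2^2-o(1).$$
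Lemma 1 gives $\liminf_ng_n^\eta(t_1+1)\ge c_2>0$, with $c_2$ independent of $\eta$.

*Step 3: removing the hints.* Let $t_2=\lfloor dn/2\rfloor$. Each difference $g^\eta_n(t)-g_n(t)$ is the mean squared difference between the predictions of $r$ with and without hints. Pinsker's inequality, the chain rule for mutual information, and data processing give
$$\sum_{t<t_2}\{g_n^\eta(t)-g_n(t)\}\le C\,I(f_1,\dots,f_{t_2};H\mid X,e_1,\dots,e_{t_2})\le C\,I(U;H\mid X)\le Cn\eta .$$
By monotonicity, the left side is at least $(t_2-t_1-1)\{g_n^\eta(t_1+1)-g_n(t_2)\}$. Taking $\eta$ small proves $\liminf_n g_n(t_2)>0$. ∎

### S2. A Tail Bound

Assume that the law is balanced and $d\rho<1$. A subscript $s$ denotes a quantity computed at $(w_s,\beta_s)$. Since $w_s-h(\cdot\,;\beta_s)=w-h$, this law is also balanced. Its kernel $k_s=kV/V_s$ is degenerate, meaning that it integrates to zero in each argument, and $\|k_s-k\|_\infty=O(N^{-1/2})$.

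Write $\bar k_s=\operatorname{ave}_ek_s(e)$. In this section the triples $\zeta_i=(X_i,U_i,U_i')$ are i.i.d. with independent components.

**Lemma 2.** Let $d<d'<1/\rho$. There are $C,\delta>0$ such that, for every $M$, all large $n$ and all $|s|\le M$,
$$P(|\bar k_s|>y)\le Ce^{-nd'y/2},\qquad0\le y\le\delta. \tag{7}$$
Moreover, for fixed $s$,
$$E\big[e^{N\bar k_s};\ \bar k_s\le\delta\big]\to\Delta:=\exp\Big\{\sum_{j\ge2}\frac{d^j\operatorname{tr}K^j}{2j}\Big\}. \tag{8}$$

*Proof.* The case $\rho=0$ is trivial. Otherwise choose $\gamma\in(0,1)$ with $d'\rho<(1-\gamma)^2$.

Let $k=\sum_i\theta_i\chi_i\otimes\chi_i$ be the spectral expansion, and let $k^0$ be a finite partial sum. The eigenfunctions in it are bounded, centered and orthonormal. If $\bar\chi$ is the vector of their sample means, then $|\bar k^0|\le\rho|\bar\chi|^2+C/n$. Bernstein's inequality, applied on a fine finite net of unit vectors, gives $P(|\bar\chi|^2>y)\le Ce^{-(1-\gamma)ny/2}$ for small $y$. Hence
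$$P\{|\bar k^0|>(1-\gamma)y\}\le Ce^{-nd'y/2}\quad\text{for small }y.$$

For the remainder we use the inequality of Arcones and Giné [17, Proposition 2.3(c)]. There is a universal $C_0$ such that every bounded symmetric degenerate kernel $F$ satisfies
$$P(|\operatorname{ave}_eF(e)|>y)\le C_0\exp\Big\{-\frac{ny}{C_0(\|F\|_2+\|F\|_\infty^{2/3}y^{1/3})}\Big\}.$$
Apply it to $F=k_s-k^0$ at level $\gamma y$. First choose $k^0$ so that $\|F\|_2<\gamma/(C_0d')$ for large $n$. Then choose $\delta$ so that $\|F\|_\infty^{2/3}\delta^{1/3}<\gamma/(C_0d')$. This proves (7).

By degeneracy, $N(\bar k_s-\bar k)\to0$ in $L^2$. The classical limit theorem for degenerate U-statistics therefore gives
$$N\bar k_s\to_d\tfrac d2\sum_i\theta_i(G_i^2-1),$$
with independent standard normal $G_i$. The exponential of this limit has mean $\prod_i(1-d\theta_i)^{-1/2}e^{-d\theta_i/2}=\Delta$. By (7), the variables in (8) are bounded in $L^p$ for $1<p<d'/d$, so their means converge. ∎

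### S3. Proof of Theorem 2

Since $0<d<d_c$, Theorem 1 shows that the law is balanced and $d\rho<1$.

*Step 1: two posterior draws have small overlap.* Let $Q_s$ be the joint law of the data under $P_s$ and two conditionally independent posterior draws $U,U'$. Put $Z_i=(X_i,U_i)$ and $Z_i'=(X_i,U_i')$. Each of $(Z_i)$ and $(Z_i')$ is an i.i.d. sample from $\mu$. We claim that $\bar k_s\to0$ in $Q_s$-probability.

First let $s=0$. Write $r=\sum_l\lambda_l\phi_l\otimes\phi_l$ in $L^2(\mu^2)$, with bounded orthonormal eigenfunctions $\phi_l=R\phi_l/\lambda_l$. Put $O_{ll'}=n^{-1}\sum_i\phi_l(Z_i)\phi_{l'}(Z_i')$. The Cauchy–Schwarz inequality in $L^2(\mu^2)$ gives
$$\lambda_l^2\lambda_{l'}^2O_{ll'}^2\le n^{-2}\sum_{i,j}r_2(Z_i,Z_j)\,r_2(Z_i',Z_j').$$
The right side has mean $E[E\{r_2(Z_1,Z_2)\mid\mathcal F_N\}^2]+O(1/n)$. This tends to zero by Lemma 1 with $\eta=0$, because $d<d_c$.

Replacing $r$ by a finite partial sum $r^0$ changes $\bar k$ by at most $2\|r\|_2\|r-r^0\|_2$ in $L^1(Q_0)$. After the replacement, $\bar k$ is a finite sum $\sum\lambda_l\lambda_{l'}O_{ll'}^2+O(1/n)$. This proves the claim for $s=0$.

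For general $s$, let $\Lambda(U)$ be the likelihood ratio of $s$ against $0$ for the data together with $U$. Then
$$\frac{dQ_s}{dQ_0}=\Lambda(U)\,\Lambda(U')\,\frac{dP}{dP_s}.$$
Under $Q_s$, the first two factors have means at most $(1+C/N)^N$, and the third has mean one. The product is tight, so $Q_s$ is contiguous to $Q_0$. Since $\|k_s-k\|_\infty\to0$, the claim follows.

*Step 2: a truncated second moment.* Let $L_s=dP_s/d\bar P_s$. Let $\mathcal G$ be the event that $Q_s(\bar k_s>\delta\mid\mathcal F_N)\le\gamma_n$, where $\gamma_n\to0$ slowly enough that $P_s(\mathcal G)\to1$. On $\mathcal G$,
$$(1-\gamma_n)L_s^2\le E_{U,U'}\Big[1\{\bar k_s\le\delta\}\prod_t\{1+\varepsilon_{t,s}r_s(e_t)\}\{1+\varepsilon_{t,s}r_s'(e_t)\}\Big],$$
where $r_s'$ is evaluated at $Z'$. The right side is nonnegative. Averaging over the outcomes and pairs under $\bar P_s$ turns the product into $(1+\bar k_s)^N\le e^{N\bar k_s}$. By (8),
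$$\limsup_n\bar E_s(L_s^21_{\mathcal G})\le\Delta. \tag{9}$$

*Step 3: short cycles account for the whole second moment.* Count a repeated pair as a cycle of length two. By the standard method of moments for sparse random graphs, the numbers of cycles of lengths $j=2,\dots,\ell$ converge to independent Poisson variables with means $d^j/(2j)$. With probability tending to one these cycles share no subject.

Let $\mathcal A$ be the event that they share no subject and number at most $M$. Let $Y_s$ be $1_{\mathcal A}$ times the $\bar P_s$-conditional mean of $L_s$, given the covariates, the pairs and the outcomes on these cycles. By (4) and balance,
$$Y_s=1_{\mathcal A}\prod_{\text{cycles }A,\ |A|\le\ell}(1+r_{A,s}\,\varepsilon_{A,s}).$$
For fixed $\ell$ and $M$, this is bounded, and $Y_s-Y_0\to0$ uniformly.

For a cycle $A$, the mean of $r_{A,s}^2$ over the covariates is $\operatorname{tr}K_s^{|A|}$. Hence
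$$\bar E_sY_s^2=E\Big[1_{\mathcal A}\prod_A\big(1+\operatorname{tr}K_s^{|A|}\big)\Big].$$
This tends to $\Delta$ on letting $n$, then $M$, then $\ell$ tend to infinity.

Since $Y_s$ is bounded and $P_s(\mathcal G)\to1$, we also have $\bar E_s(L_s1_{\mathcal G}Y_s)=\bar E_sY_s^2+o(1)$. With (9), this gives
$$\limsup_n\bar E_s(L_s1_{\mathcal G}-Y_s)^2\le\Delta-\lim_n\bar E_sY_s^2 .$$
As $\bar E_s(L_s1_{\mathcal G^c})\to0$, we can make $\limsup_n\bar E_s|L_s-Y_s|$ arbitrarily small by the choice of $\ell$ and $M$.

*Step 4: local asymptotic normality.* The ratio $d\bar P/d\bar P_s$ is bounded in $L^2(\bar P_s)$. Step 3 therefore gives $L_s-L_0\to0$ in $\bar P$-probability. Step 3 also shows that $L_0$ is uniformly integrable under $\bar P$, so the convergence holds under $P$. Since $1/L_0$ has mean one under $P$, we obtain $L_s/L_0\to1$ in $P$-probability. Thus
$$\log\frac{dP_s}{dP}=\log\frac{d\bar P_s}{d\bar P}+o_P(1).$$

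The first term on the right is a sum of Bernoulli log likelihood ratios. An average over $t$ of a bounded function of $f_t$ and the covariates of $e_t$ has variance $O(1/n)$ under $P$. A Taylor expansion therefore gives the first part of (2).

The limit law of $S_n$ is established in S4, which does not use the present proof; here $\upsilon_2=0$. The remaining assertions are the convolution and local asymptotic minimax theorems for locally asymptotically normal experiments [18, Section 3.11]. ∎

### S4. Proof of Theorem 3

*Step 1: the mixture learns the best predictor.* The mixture likelihood is at least $1/J_n$ times the likelihood under each $w_j$. Revealing the latent traits can only increase the divergence between the laws given by $w$ and $w_j$. The chain rule therefore gives
$$\sum_tE\,\mathrm{kl}\{m_t(e_t),\hat m_t(e_t)\}\le\log J_n+N\min_{j\le J_n}E\,\mathrm{kl}(w,w_j).$$
The right side is $o(N)$, by (C1) and the density of step functions in $L^2(\mu^2)$. Hence
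$$N^{-1}\sum_tE\{m_t(e_t)-\hat m_t(e_t)\}^2\to0. \tag{10}$$

*Step 2: the prediction error concentrates.* Fix a vector $c$. A *predictor* is a sequence $p_t\in[0,1]$ in which $p_t$ is determined by $\mathcal F_{t-1}$ and $e_t$. Its loss is
$$\mathcal L(p)=N^{-1}\sum_t\{c^\top a(e_t)\}^2(f_t-p_t)^2 .$$
By (10), $\mathcal L(\hat m)-\mathcal L(m)\to0$ in $L^1$. Also $E\mathcal L(m)=c^\top(B-\Gamma_n)c$. We show that
$$\mathcal L(\hat m)=c^\top(B-\Gamma_n)c+o_P(1). \tag{11}$$

Fix $\gamma\in(0,1)$. For any predictor $p$, the summands of $\mathcal L(p)-\mathcal L(m)$ are bounded and have nonnegative conditional means. Azuma's inequality gives
$$P\{\mathcal L(p)<\mathcal L(m)-\gamma\}\le e^{-\gamma^2N/C}.$$

The predictor $\hat m$ reads a record consisting of the $n$ covariate cells and the $N$ entries $(e_t,f_t)$. An *edit* overwrites at most $n^{3/4}$ specified entries of this record with specified values. There are $e^{o(n)}$ edits, and running $\hat m$ on the edited record defines a predictor. By a union bound, with probability tending to one every edited predictor has loss at least $\mathcal L(\hat m)-2\gamma$ on the actual data.

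Let $y_n$ be a $\gamma$-quantile of $\mathcal L(\hat m)$. The data are a function of $n+N$ independent variables: the subjects, and the pairs together with the uniform variables that generate their outcomes. Apply the bounded differences inequality to the Hamming distance from the set $\{\mathcal L(\hat m)\le y_n\}$, which has probability at least $\gamma$. With probability tending to one, changing at most $n^{2/3}$ of the variables reaches this set.

The maximum degree in the design is at most $\log n$ with probability tending to one. The change then affects at most $n^{3/4}$ entries of the record and at most $n^{3/4}$ weights $a(e_t)$. So some edited predictor has loss at most $y_n+o(1)$ on the actual data.

It follows that $y_n\le\mathcal L(\hat m)\le y_n+3\gamma$ with probability at least $1-\gamma-o(1)$. Since the loss is bounded and $\gamma$ is arbitrary, (11) follows.

*Step 3: a martingale decomposition.* Define
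$$G=\operatorname{ave}_e\,a(e)\{w(e)-h(e)\},\qquad q_t=\operatorname{ave}_e\,a(e)\{w(e)-\hat m_t(e)\},$$
$$\xi_t=a(e_t)\{f_t-\hat m_t(e_t)\}-q_t .$$
Then
$$\Psi(\beta)=N^{-1}\sum_t\xi_t+G. \tag{12}$$
Given the subjects, the $\xi_t$ are bounded martingale differences. The term $G$ is a centered U-statistic, with $E|G|^2=O(1/n)$.

We can write
$$q_t=G-E(G\mid\mathcal F_{t-1})+\operatorname{ave}_e\,a(e)\{m_t(e)-\hat m_t(e)\}.$$
So (10) gives $N^{-1}\sum_tE|q_t|^2\to0$. With (11), this yields
$$N^{-1}\sum_t\xi_t\xi_t^\top=B-\Gamma_n+o_P(1). \tag{13}$$

Now take a sequence in $\mathcal N_n(M)$. Its likelihood ratio for the data and the latent traits has a bounded second moment, so it is contiguous to the true law. Decomposition (12) holds at $(w_n',\beta_n')$, with terms $\xi_t'$ that differ from $\xi_t$ by $o(1)$ uniformly. Thus (13) holds for the $\xi_t'$ under this sequence.

Pass to any subsequence along which $\Gamma_n\to\Gamma$. The martingale central limit theorem, applied conditionally on the subjects, gives the limit $\mathrm N(0,B-\Gamma)$ for $N^{-1/2}\sum_t\xi_t'$. Hoeffding's projection gives the limit $\mathrm N(0,\frac d2B\upsilon_2B)$ for $\sqrt NG'$. The two limits are independent, because $G'$ depends only on the subjects.

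For UGEE, use the same decomposition with $h(\cdot\,;\beta_n')$ in place of $\hat m_t$. The limit in (13) is then $B$, by the law of large numbers. This gives the limit law of $S_n$, and a Taylor expansion gives that of $\hat\beta$.

*Step 4: the one-step estimator.* Decomposition (12) is valid for any bounded function of the covariates in place of $a$. Applying it to $\partial a/\partial\beta$ shows that $\partial\Psi(\beta)/\partial\beta^\top\to-B$ in probability. The second derivatives of $\Psi$ are bounded near $\beta$. Hence
$$\tilde\beta-\beta_n'=B^{-1}\Psi(\beta_n')+o_P(N^{-1/2}).$$
Also $B-\Gamma_n\succeq E\{aa^\top w(1-w)\}$, which is positive definite. The stated limit for $\tilde\beta$ follows.

*Step 5: strict improvement.* For every $\gamma>0$,
$$\operatorname{tr}\Gamma_n\ge\gamma\Big\{N^{-1}\sum_{t<N}g_n(t)-C\,P(|D|^2/V<\gamma)\Big\}.$$
If $d>d_c$, monotonicity of $g_n$ shows that the average on the right has positive limit superior. In the two cases covered by Theorem 1 it has positive limit inferior. Since $D\ne0$ almost surely, a small $\gamma$ completes the proof. ∎

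### S5. Proof of Theorem 5

*Step 1: the low-degree part of the likelihood.* Let $L^{(j)}$ be the sum of the terms with $|A|=j$ in (4), computed at $s$. All norms are in $L^2(\bar P_s)$. Orthonormality and independence of the pairs give
$$\|L^{(j)}\|^2=\sum_{|A|=j}Er_A^2=\binom NjE\bar k_s^{\,j}.$$
Integrating (7), we get
$$\|L^{(j)}\|^2\le C\Big(\frac{2N}{nd'}\Big)^j+C\binom Nj\|k_s\|_\infty^j\,e^{-nd'\delta/2}.$$
If $\delta_0$ is small, the second term is exponentially small in $n$ for all $j\le\delta_0n+1$. Since $d<d'$,
$$\sum_{j\le\delta_0n+1}j^3\|L^{(j)}\|^2\le C, \tag{14}$$
uniformly for $s$ in bounded sets and large $n$.

*Step 2: its derivative is small.* Put $s=\tau B^{-1}c$ and $v=c^\top B^{-1}c$, and evaluate all quantities at this $s$. Define the bounded variables
$$\alpha_t=\frac{c^\top B^{-1}D(e_t)}{V(e_t)^{1/2}},\qquad \omega_t=\frac{1-2h(e_t)}{V(e_t)^{1/2}}.$$
The difference $w-h$ is constant along the submodel. Differentiating $\varepsilon r=(f-h)(w-h)/V$ in (4) gives
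$$\dot L:=\partial_\tau L=-N^{-1/2}\sum_Ar_A\sum_{t\in A}\alpha_t\big(\varepsilon_{A\setminus\{t\}}+\omega_t\varepsilon_A\big).$$
The terms containing $\omega_t$ with $|A|=j$ have squared norm at most $CN^{-1}j^2\|L^{(j)}\|^2$.

In the other terms, the coefficient of $\varepsilon_{A'}$ is $-N^{-1/2}\sum_{t\notin A'}\alpha_tr_{A'\cup\{t\}}$. By balance, an index $t$ contributes only if both subjects of $e_t$ already occur in $A'$. Let $\nu(A')$ count such indices. By the Cauchy–Schwarz inequality, the terms of degree $j-1$ have squared norm at most
$$CN^{-1}\sum_{|A|=j}\sum_{t\in A}E\{\nu(A\setminus\{t\})\,r_A^2\}.$$
Given the covariates and the pairs indexed by $A$, the mean of $\nu(A\setminus\{t\})$ is at most $1+N\binom{2j}2/\binom n2\le Cj^2$. The last display is therefore at most $CN^{-1}j^3\|L^{(j)}\|^2$.

By (14), the projection of $\dot L$ onto polynomials of degree at most $\delta_0n$ has norm $O(N^{-1/2})$.

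*Step 3: an information inequality.* We adapt the van Trees argument [19]. Let $W_\tau=\sqrt N(T-c^\top\beta_s)$. Let $S_\tau=N^{-1/2}\sum_t\alpha_t\varepsilon_t$, which is the score of $\bar P_s$ with respect to $\tau$. For fixed $n$, the likelihood ratios and their derivatives are bounded, so we may differentiate under the expectation:
$$\partial_\tau E_sW_\tau=-v+E_s(W_\tau S_\tau)+\bar E_s(W_\tau\dot L).$$
The polynomial $W_\tau$ has degree at most $\delta_0n$, and its norm is $o(\sqrt N)$ by (3). By Step 2, the last term is $o(1)$, uniformly for $|\tau|\le M$.

We have $E_sS_\tau=0$. By balance, residuals on distinct pairs are uncorrelated given the covariates. Hence $E_sS_\tau^2=E\alpha_1^2+O(N/n^2)\to v$, uniformly for $|\tau|\le M$.

Take the prior density $p(\tau)=M^{-1}\cos^2\{\pi\tau/(2M)\}$ on $[-M,M]$, whose Fisher information is $\pi^2/M^2$. Integration by parts gives
$$\int E_s\big[W_\tau\{S_\tau+p'(\tau)/p(\tau)\}\big]\,p(\tau)\,d\tau=v+o(1).$$
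By the Cauchy–Schwarz inequality,
$$\liminf_n\sup_{|\tau|\le M}E_sW_\tau^2\ge\frac{v^2}{v+\pi^2/M^2}.$$
Letting $M\to\infty$ completes the proof. ∎

### S6. Proof of Theorem 6 and Details of the Examples

**Lower bound.** Let $\varphi(u)=\int w(u,u')\,du'-\beta$, so that $\upsilon_2=4E\varphi^2$. Consider the submodel in which $U_i$ has density $1+sd\varphi/\sqrt N$ and the success probability is $w+sw(1-w)/\sqrt N$.

If the $U_i$ are also observed, a Taylor expansion shows that this experiment is locally asymptotically normal, with information
$$2dE\varphi^2+E\{w(1-w)\}=\upsilon_*.$$
Its parameter satisfies $\sqrt N(\beta'-\beta)\to s\upsilon_*$. The local asymptotic minimax theorem gives the bound $\upsilon_*^2/\upsilon_*=\upsilon_*$. The same bound applies when the $U_i$ are latent.

**Upper bound.** Without covariates,
$$\Sigma_n=\upsilon_*+N^{-1}\sum_tE\{w(e_t)-m_t(e_t)\}^2 .$$
Let $m_t^\Pi$ be the best prediction when the cell of every $U_i$ is also revealed. By Pythagoras' theorem, at the pair $e_t$,
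$$E(w-m_t)^2\le\|w-w_\Pi\|_2^2+E(m_t^\Pi-m_t)^2.$$
By Pinsker's inequality and the chain rule, the sum over $t$ of the last term is at most half the mutual information between the cells and the data. It is therefore at most $\frac12n\log|\Pi|$. Dividing by $N$ proves the theorem. ∎

**Example 1.** Let $\bar\sigma=n^{-1}\sum_i\sigma_i\sigma_i'$ for two independent sequences of fair signs. Then $\bar k\le\lambda^2\bar\sigma^2$. If $d\lambda^2<1$, the sub-Gaussian bound for a mean of fair signs gives
$$\bar EL^2=E(1+\bar k)^N\le(1-2N\lambda^2/n)^{-1/2}=O(1).$$
By Pinsker's inequality and the chain rule,
$$\sum_{t<N}g_n(t)\le C\,E\log L\le C\log\bar EL^2=O(1).$$
Monotonicity of $g_n$ gives $d_c\ge\lambda^{-2}$, and Theorem 1 gives the reverse inequality.

**Example 2.** By (12), $\tilde\beta-\beta'$ is an average of bounded martingale differences plus a centered U-statistic with bounded kernel. The Azuma and Hoeffding inequalities bound the fourth moment of $\sqrt N(\tilde\beta-\beta')$ uniformly over all laws. The normal approximation in Theorem 3 therefore gives $N\,E'(\tilde\beta-\beta')^2=\Sigma_n+o(1)$, uniformly over $\mathcal N_n(M)$. The same moment bound shows that $\tilde\beta$ satisfies (3).
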